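# An Optimal Storage Sharing Mechanism for Dynamic Pricing with Strategic Operation and Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms behind a common meter can cut their bills by pooling batteries. The existing spot market theory of such pools requires a simple Time-of-Use (ToU) tariff, aligned demands, and firms that follow announced prices when they operate. We remove these requirements with a new mechanism. Firms borrow stored energy in kind and bid on the level of the common stock or capacity. The highest bid is carried out, and its authors buy out the other firms at the current outside price. The rule uses no forecasts and balances its budget on every sample path.

We consider risk-neutral, equally informed firms with inelastic nonnegative demands. Storage may have conversion losses, but no power limits, leakage or exports. Over a finite horizon, we allow any joint process of bounded nonnegative prices and integrable demands, with battery prices bounded away from zero. We prove that each firm can guarantee its competitive expected cost, whatever the others do. These costs lie in the core. Hence an equilibrium exists, and every Nash equilibrium is socially optimal in both operation and investment. If firms join over time, every subgame perfect equilibrium is optimal, provided two firms are present from the start.

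## I. Introduction

A battery sized for one firm's busiest days is underused on the others. Firms in an industrial park can put this capacity to work by lending each other stored energy. The design question is whether self-interested firms will then build the right amount of storage, and fill and empty it at the right times.

Kalathil *et al.* [2] answered this question for 2-tier ToU pricing. When stored energy trades at its competitive spot price, any pure Nash equilibrium (N.E.) of the capacity game is socially optimal, and one exists if demands are aligned. Wang, Yu and Wu [1] carried this program to single peaked tariffs, where energy must also be reserved for later periods. They left two problems open: dynamic prices, and firms that decide or join one after another.

Three obstacles stand in the way. First, with more than two tiers the spot price is a forecast, so the aggregator must be trusted with a probabilistic model. Second, the firms in [1], [2] take that price as given during operation, although a large holder of energy gains from scarcity. Third, we show below that the capacity game can lack a pure equilibrium even with three tiers and aligned demands.

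Our starting point is the price formula of [1]. It says that the sharing price is the expected grid rate at the collective's next purchase. A borrowed kWh therefore need not be priced when it is borrowed. It can be recorded as a debt and settled when the purchase occurs. It remains to decide when and how much to buy, and we let the firms bid for that decision.

### A. Related Work

Threshold control of a single battery is well understood. Van de Ven *et al.* [3] and Harsha and Dahleh [4] derived threshold policies under random prices. Wu *et al.* [5] obtained thresholds that do not depend on capacity when demand is known. Section III follows this line, with repeated investment added.

On the sharing side, Chakraborty *et al.* [6] constructed core allocations for 2-tier pricing. The use of dual prices to obtain core allocations goes back to Owen [7], and Anupindi *et al.* [8] applied it to pooled inventories. Cruise *et al.* [9] and Jiang *et al.* [10] quantified the distortions caused by strategic merchant batteries. Fabi *et al.* [11] obtained efficient Markov equilibria in a mean-field model of energy sharing.

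Athey and Segal [12] gave an efficient, budget-balanced dynamic mechanism whose payments use the stochastic model. Csóka [13] strengthened their solution concept by giving each agent a payoff guarantee, with the guarantees adding up to the optimum. He later studied prior-free variants [14]. We borrow his solution concept. These mechanisms elicit private information, which ours does not attempt. Ours obtains exact core guarantees from level bids, with every payment made at an observed outside price. Letting firms compete for the right to supply the whole market is the idea of Demsetz [15].

### B. Our Contributions

Within the model of Section II, our results are the following.

- *Optimal sharing under dynamic pricing:* Under our mechanism, every N.E. is socially optimal, and there is a subgame perfect equilibrium from which no coalition gains by deviating (Theorem 6). No alignment, independence or tariff shape is assumed. Operation and repeated investment are both strategic.
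- *Sequential entry:* If firms join at exogenous times and at least two are present from the start, subgame perfect equilibria exist and all are optimal (Theorem 7).
- *Why this design:* The alignment conditions of [1] do not ensure a pure equilibrium of the spot market game (Proposition 4). For 2-tier pricing, consider balanced rules with one bid per firm that pay nobody on a day without demand. If bidding the optimal capacity provides efficient and individually rational guarantees, the rule must build the highest bid (Theorem 5).

Section II sets up the model and Section III solves the collective's control problem. Section IV defines the mechanism. Section V examines simple tariffs, Section VI states the general results, and Section VII concludes. The proofs are collected in the Appendix.

## II. Sharing Storage under Dynamic Prices

A set $\mathcal N$ of $n\ge2$ firms is connected to the grid through an aggregator, which meters their demands and dispatches their batteries. Time consists of steps $t=1,\dots,T$. Each step has a fixed type: *building*, *charging* or *serving*.

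Step $t$ begins with a public signal $\xi_t$. The signals take values in Borel spaces and follow arbitrary transition kernels. We write $\mathbb E_t$ and $\Pr_t$ for expectation and probability given $\xi_1,\dots,\xi_t$. This history determines an outside price $\pi_t$ and demands $X_t^i$, which are zero except at serving steps. Let $X_t^c=\sum_iX_t^i$ and $D=\sum_tX_t^c$.

The physical state is the stock $z$ and the capacity $C$, with $0\le z\le C$. Storage starts empty, and firm $i$ initially owns capacity $c_i^0\ge0$. Each step moves one state variable to a new level $y$, where

$$\max\{\ell,0\}\le y\le h,\qquad\text{at cost }\pi_t\,(y-\ell).\tag{1}$$

| Step | $y$ replaces | floor $\ell$ | ceiling $h$ | $y-\ell$ is |
|---|---|---|---|---|
| building | $C$ | $C$ | $\infty$ | new capacity |
| charging | $z$ | $z$ | $C$ | energy stored |
| serving | $z$ | $z-X_t^c$ | $z$ | demand met by the grid |

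A tariff period is a serving step followed by a charging step. We measure stock and capacity in deliverable kWh, so a round-trip efficiency $\eta$ simply divides the charging price by $\eta$. Discounting is also absorbed in the prices. The model of [1] has one building step and one day of periods, with the off peak rate subtracted from all rates.

We work under the following assumptions.

1. Prices are exogenous and satisfy $0\le\pi_t\le\bar\pi$. Building prices are at least $\underline\pi>0$.
2. Demands are inelastic and nonnegative, and $\mathbb E_tD<\infty$ after every history, including the empty one.
3. Firms are risk neutral. They know the law of the signals and have no other information about the future.
4. Storage has no power limit, leakage or aging. Transfers inside the park are free, nothing is exported, and whatever remains after step $T$ is worthless.
5. All firms are present from the first step.
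6. Given the signals before step $t$, the total $X_t^c$ has no atom in $(0,\infty)$.

Prices and demands may be correlated with each other, across firms and over time. Assumption 3 concerns only the firms, and the aggregator needs no probabilities. The last two assumptions are for exposition. Theorem 7 relaxes Assumption 5, and Appendix E removes Assumption 6 with a tie-breaking rule.

For $S\subseteq\mathcal N$, let $V^*(S)$ be the least expected cost that $S$ can achieve alone. It may use its own initial capacity, all public signals and any nonanticipating, possibly randomized, policy. The social optimum is $V^*(\mathcal N)$.

## III. Optimal Control for the Collective

### A. Marginal Values and Thresholds

We define the marginal value $w_t(z)$ of energy and the marginal value $r_t(C)$ of capacity after step $t$. Start from $w_T=r_T=0$. Let $g_t=r_t$ at a building step and $g_t=w_t$ otherwise, and set $g_t=+\infty$ on negative arguments. Put

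$$p_t(\ell)=\min\{\pi_t,g_t(\ell)\},\qquad \mu_t(h)=(g_t(h)-\pi_t)^+ .$$

At a building step, every term containing $\mu_t$ is read as zero. The recursion is

$$\begin{aligned}
\text{building:}\quad&w_{t-1}(z)=\mathbb E_{t-1}w_t(z),&&r_{t-1}(C)=\mathbb E_{t-1}p_t(C);\\
\text{charging:}\quad&w_{t-1}(z)=\mathbb E_{t-1}p_t(z),&&r_{t-1}(C)=\mathbb E_{t-1}[r_t(C)+\mu_t(C)];\\
\text{serving:}\quad&w_{t-1}(z)=\mathbb E_{t-1}[p_t(z-X_t^c)+\mu_t(z)],&&r_{t-1}(C)=\mathbb E_{t-1}r_t(C).
\end{aligned}\tag{2}$$

Note that $w_t$ does not depend on $C$, and $r_t$ does not depend on $z$. Define the *threshold*

$$M_t=\inf\{y\ge0:\ g_t(y)\le\pi_t\}\in[0,\infty].$$

It depends on the signals but not on earlier decisions.

**Lemma 1.** *The functions $w_t$ and $r_t$ are bounded, nonnegative, nonincreasing and continuous on $[0,\infty)$. Consequently,*

$$g_t(y)>\pi_t\iff y<M_t,\qquad\text{and}\qquad g_t(M_t)=\pi_t\ \text{ if }0<M_t<\infty.\tag{3}$$

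*At a building step, $M_t\le T\bar\pi\,\mathbb E_tD/\underline\pi$.*

The *threshold policy* chooses $y^*=\min\{h,\max\{\ell,M_t\}\}$ at every step. It generalizes the $(M,C)$ policy of [1].

### B. Competitive Costs

At a serving step, $p_t(\ell)$ is the competitive price of energy. It equals the grid rate if the collective buys, and the marginal value of the remaining stock otherwise. Let

$$A_t^i(z,C)=\mathbb E_t\sum_{s>t}p_s(\ell_s)X_s^i ,$$

where the floors $\ell_s$ are generated by the threshold policy, started from $(z,C)$ after step $t$. This is firm $i$'s expected future energy bill at competitive prices.

**Lemma 2.** *For every firm $i$, $A_t^i(z,C)$ is nonincreasing in $z$ and in $C$.*

Firm $i$'s *competitive cost* is its energy bill less the value of its initial capacity:

$$J_i^*=A_0^i(0,C^0)-r_0(C^0)\,c_i^0,\qquad C^0=\sum\nolimits_jc_j^0 .$$

**Proposition 3.** *The threshold policy is optimal. Moreover, $\sum_{i\in\mathcal N}J_i^*=V^*(\mathcal N)$, and $\sum_{i\in S}J_i^*\le V^*(S)$ for every $S\subseteq\mathcal N$.*

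Lemma 2 suggests the design. Excess stock or capacity never hurts a firm as a consumer, only as an owner. A firm is therefore safe if it can enforce a minimum level and is bought out whenever somebody insists on more.

## IV. The Level Auction

The aggregator records a capacity holding $c_i$ and an energy balance $b_i$ for each firm, with $\sum_ic_i=C$ and $\sum_ib_i=z$. Initially $c_i=c_i^0$ and $b_i=0$. A negative balance is a debt in kWh. The individual floor $\ell_i$ and ceiling $h_i$ are read from the table in Section II, with $(b_i,c_i,X_t^i)$ in place of $(z,C,X_t^c)$.

**Mechanism 1.** After seeing $\xi_t$, each firm bids a level $m_i\in[0,\infty]$, which must be finite at a building step. Bids above $h$ are replaced by $\infty$. Let $m$ be the highest bid. The firms that made it are *winners*, and the others are *losers*.

1. If $m\le\ell$, then $y=\ell$ and $y_i=\ell_i$ for every firm.
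2. If $m>\ell$, then $y=\min\{m,h\}$. Each loser receives $y_i=\min\{\ell_i,0\}$. Each winner first receives $0$ if $m\le h$, and $h_i$ if $m>h$. The remainder needed to make $\sum_iy_i=y$ is then divided equally among the winners.
3. Firm $i$ pays $\pi_t(y_i-\ell_i)$. The amount $y_i$ replaces $c_i$ at a building step, and $b_i$ otherwise.

Balances left after step $T$ are cancelled.

In case 1, consumption is on credit and no money moves. In case 2, the winners pay for the outside purchase and buy the losers' positive holdings at the same price. The losers' debts are carried forward.

Since $\min\{\ell_i,0\}\le h_i$, the remainder in case 2 is nonnegative. So capacity holdings stay nonnegative, and no firm ever owes more energy than it has consumed. In both cases $y=\min\{h,\max\{\ell,m\}\}$ satisfies (1), and the payments add up to exactly the outside cost.

The mechanism induces the following *Level Bidding Game*.

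*Players:* The firms. The aggregator only applies Mechanism 1.

*Strategy Spaces:* Bids within a step are simultaneous. They may depend on all signals so far, on earlier bids, and on randomization independent of the signals. To keep expectations finite, a strategy's building bids must be at most $\mathbb E_tK$, for some nonnegative function $K$ of the signals whose conditional expectations are all finite. The function $K$ may depend on the strategy.

*Utilities:* Firm $i$ minimizes its expected total payment $J_i$.

*Threshold bidding* is the strategy $m_i=M_t$. It is admissible by Lemma 1.

## V. Market Analysis for Simple ToU Schemes

### A. Three Tiers: The Spot Market Can Fail

Consider the ramp-down scheme of [1], with rates $\pi_{\rm peak}>\pi_{\rm mid}>\pi_{\rm off}$. Let $Y_1^i$ be firm $i$'s peak demand, and let $Y_2^i$ be its peak plus partial peak demand. In the capacity game of [1], firm $i$ buys capacity $C_i\ge0$ at unit cost $\pi_s$ and then trades at competitive prices. Up to a constant, its cost is

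$$I_i=\pi_sC_i+\sum_{k=1}^2\omega_k\,\mathbb E\big[(Y_k^i-C_i)\mathbf 1\{Y_k^c>C\}\big],\tag{4}$$

where $C=\sum_jC_j$, $\omega_1=\pi_{\rm peak}-\pi_{\rm mid}$ and $\omega_2=\pi_{\rm mid}-\pi_{\rm off}$. The alignment conditions ask that each $G_k^i(x)=\mathbb E[Y_k^i\mid Y_k^c=x]$ be nondecreasing.

**Proposition 4.** *For any three such rates, there are a storage cost $\pi_s\in(0,\pi_{\rm peak}-\pi_{\rm off})$ and two firms for which the alignment conditions hold but game (4) has no pure N.E. The demands can be taken mutually independent, with smooth, positive, log-concave densities on $[0,\infty)$.*

**Remark:** Theorems V.3 and VI.1 of [1] therefore do not hold as stated. Their proof treats the weights on the functions $G_k^i$ as constants, although the weights vary with $C$. The 2-tier theorem of [2] is unaffected.

### B. Two Tiers: The Highest Bid Must Win

Now let the off peak rate be $0$, the peak rate be $\pi$, and $\alpha=\pi_s/\pi\in(0,1)$. There is no initial capacity.

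A *one-bid rule* maps bids $\mathbf m\in(0,\infty)^n$ to a capacity $C(\mathbf m)\ge0$. After demands $x\in\mathbb R_+^n$ are metered, it charges arbitrary amounts $P_i(\mathbf m,x)$ with

$$\sum\nolimits_iP_i(\mathbf m,x)=\pi_sC(\mathbf m)+\pi\,(x^c-C(\mathbf m))^+ .\tag{5}$$

The rule does not depend on the demand law.

Call $a>0$ *critical* for a finitely supported law $F$ if $\Pr(X^c>a)=\alpha$ and $\Pr(X^c=a)=0$. Such an $a$ is an optimal capacity. Call the rule *protective* if, for each such pair $(F,a)$, there are numbers $\phi_i\le V^*(\{i\})$ with $\sum_i\phi_i=V^*(\mathcal N)$ and

$$\mathbb E_FP_i(\mathbf m,X)\le\phi_i\quad\text{whenever }m_i=a .$$

Suppose all firms bid $\infty$ off peak and $0$ at the peak. Then Mechanism 1 is the one-bid rule

$$P_i=\pi_sc_i+\pi(x^i-c_i)\mathbf 1\{x^c>C\},$$

where the highest bidders share $C=\max_im_i$. A firm that wins with a critical bid $a$ expects to pay $\pi\,\mathbb E[X^i\mathbf 1\{X^c>a\}]$. If it loses, it owns nothing and faces fewer shortages, so it pays no more. This amount is at most $\pi_sc+\pi\,\mathbb E(X^i-c)^+$ for every $c$, and the amounts add up to $V^*(\mathcal N)$. The rule is thus protective. There is also a converse.

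**Theorem 5.** *For every protective one-bid rule, $\phi_i=\pi\,\mathbb E_F[X^i\mathbf 1\{X^c>a\}]$. If in addition $P_i(\mathbf m,0)\ge0$ for all $i$ and $\mathbf m$, then $C(\mathbf m)=\max_im_i$, and $P_i(\mathbf m,0)=0$ for every firm with a lower bid.*

So within this class, the competitive costs, the choice of the highest bid and its financing by the winners are all forced.

## VI. General Dynamic Pricing Scenario

With many periods, a firm has more ways to manipulate the pool. It can withhold energy, force a purchase when the rate is high, delay repayment, or expand capacity to devalue its rivals' batteries. Threshold bidding protects against all of them.

**Theorem 6.** *Under Assumptions 1–5, with the tie-breaking rule of Appendix E if Assumption 6 fails, the Level Bidding Game has the following properties.*

*(a) Guarantee: A firm that bids thresholds has $J_i\le J_i^*$, whatever strategies the other firms use, including coordinated ones.*

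*(b) Existence: Threshold bidding by all firms is a subgame perfect equilibrium. After any history, no coalition can lower its total expected payment by a joint deviation.*

*(c) Efficiency: In every pure or mixed N.E., and in every coarse correlated equilibrium, $J_i=J_i^*$ for all $i$. Hence the total cost is $V^*(\mathcal N)$, and no coalition would do better by operating alone from the start.*

**Remark:** Parts (a) and (c) also hold if the firms bid in turn and see the earlier bids. Threshold bidding then remains an N.E.

Next suppose that each firm joins at an exogenous stopping time of the signals. Before joining, it has no demand and no holdings, makes no bids, and counts as a loser. It cannot protect itself against decisions made before it arrives. Competition among the incumbents provides that protection instead.

**Theorem 7.** *Let Assumptions 1–4 hold, with the tie-breaking rule of Appendix E if Assumption 6 fails. Suppose at least two firms are present from the first step. Then threshold bidding is a subgame perfect equilibrium. In every subgame perfect equilibrium, pure or mixed, every firm has $J_i=J_i^*$, and the total cost is $V^*(\mathcal N)$.*

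**Remark:** One founder is not enough. In the 2-tier model, let a single founder have no demand. Let a second firm, with demand uniform on $[0,1]$, join just after the building step. The founder's cost is $C(\pi_s-\pi(1-C))$ for $C\le1$, so it builds half of the optimal capacity $1-\alpha$.

## VII. Conclusions and Future Work

Debts in kind and a highest-bid rule implement optimal storage operation and investment under dynamic prices. The aggregator needs no forecasts, and the firms need not be price takers or have aligned demands.

Two restrictions deserve further study. Our proof relies on Lemma 2 and on the separation of the two marginal values, which we have not established for power limits or on-site generation. We also assume that firms are equally informed. With private forecasts, the highest bidder faces a winner's curse, and the analysis would have to change.

## References

[1] K. Wang, Y. Yu, and C. Wu, "Optimal electricity storage sharing mechanism for single peaked time-of-use pricing scheme," arXiv:1912.03456, 2019.

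[2] D. Kalathil, C. Wu, K. Poolla, and P. Varaiya, "The sharing economy for the smart grid," arXiv:1608.06990, 2016.

[3] P. M. van de Ven, N. Hegde, L. Massoulié, and T. Salonidis, "Optimal control of end-user energy storage," *IEEE Trans. Smart Grid*, vol. 4, no. 2, 2013.

[4] P. Harsha and M. Dahleh, "Optimal management and sizing of energy storage under dynamic pricing for the efficient integration of renewable energy," *IEEE Trans. Power Syst.*, vol. 30, 2015.

[5] J. Wu, Z. Wang, C. Wu, K. Wang, and Y. Yu, "A data-driven storage control framework for dynamic pricing," arXiv:1912.01440, 2019.

[6] P. Chakraborty, E. Baeyens, K. Poolla, P. P. Khargonekar, and P. Varaiya, "Sharing storage in a smart grid: A coalitional game approach," arXiv:1712.02909, 2017.

[7] G. Owen, "On the core of linear production games," *Math. Program.*, vol. 9, 1975.

[8] R. Anupindi, Y. Bassok, and E. Zemel, "A general framework for the study of decentralized distribution systems," *Manuf. Serv. Oper. Manag.*, vol. 3, no. 4, 2001.

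[9] J. Cruise, L. Flatley, and S. Zachary, "Impact of storage competition on energy markets," arXiv:1606.05361, 2016.

[10] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

[11] M. Fabi, V. Nadkarni, L. Leone, and M. V. X. Ferreira, "Automated market making for energy sharing," arXiv:2512.24432.

[12] S. Athey and I. Segal, "An efficient dynamic mechanism," *Econometrica*, vol. 81, no. 6, 2013.

[13] E. Csóka, "A robust efficient dynamic mechanism," arXiv:2110.15219, 2021.

[14] E. Csóka, "Prior-free collusion-proof dynamic mechanisms," arXiv:2511.15727, 2025.

[15] H. Demsetz, "Why regulate utilities?" *J. Law Econ.*, vol. 11, no. 1, 1968.

[16] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, no. 1, 1965.

## Appendix

### A. Proofs of Lemmas 1 and 2

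We use backward induction in (2). Nonnegativity and monotonicity are clearly preserved. With $D_t=\sum_{s>t}X_s^c$, we claim that

$$w_t(z)\le\bar\pi\Pr\nolimits_t(D_t\ge z),\qquad r_t(C)\le(T-t)\,\bar\pi\Pr\nolimits_t(D\ge C).$$

At building and charging steps, these bounds propagate because $p_t\le g_t$ and $\mu_t\le g_t$. At a serving step, let $\ell=z-X_t^c$. If $\ell\ge0$, then

$$p_t(\ell)+\mu_t(z)\le p_t(\ell)+\mu_t(\ell)=w_t(\ell)\le\bar\pi\Pr\nolimits_t(D_{t-1}\ge z).$$

If $\ell<0$, the left side equals $\max\{\pi_t,w_t(z)\}\le\bar\pi$, and the probability on the right is one. This proves the claim. Markov's inequality then gives the bound on building thresholds.

All integrands in (2) are continuous on $[0,\infty)$, except that $p_t(z-X_t^c)$ may jump at $z=X_t^c>0$. For each fixed $z$, this event has probability zero by Assumption 6. Bounded convergence gives continuity, and (3) follows.

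For Lemma 2, run the threshold policy on the same signals from two componentwise ordered states. Both runs use the same thresholds. Since $\ell$, $h$ and $y^*$ are nondecreasing in $(z,C)$, the states remain ordered. The higher run therefore has weakly lower prices $p_s(\ell_s)$ at every serving step. Multiply by $X_s^i\ge0$ and take expectations. ∎

### B. An Accounting Identity and the Proof of Proposition 3

For the state and holdings after step $t$, define

$$\Phi_t^i=A_t^i(z,C)-w_t(z)\,b_i-r_t(C)\,c_i .$$

Then $\Phi_0^i=J_i^*$ and $\Phi_T^i=0$.

Now fix step $t$, its signal, and the state and holdings before it. Abbreviate $\pi=\pi_t$, $g=g_t$, $M=M_t$, $p=p_t(\ell)$ and $\mu=\mu_t(h)$. Write $A^i(y)$ for $A_t^i$ at the state produced by the level $y$.

Let $o_i$ be the value of the holding that is not traded at this step. That is, $o_i=w_t(z)b_i$ at a building step and $o_i=r_t(C)c_i$ otherwise. It does not depend on $y$. So after the step,

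$$\Phi_t^i=A^i(y)-g(y)y_i-o_i .$$

Before the decision, define

$$\Psi_t^i=A^i(y^*)-p\,\ell_i-\mu h_i-o_i .$$

We have $A_{t-1}^i(z,C)=\mathbb E_{t-1}[pX_t^i+A^i(y^*)]$. Substituting the table entries for $\ell_i$ and $h_i$ and using (2) gives, for each type of step,

$$\mathbb E_{t-1}\Psi_t^i=\Phi_{t-1}^i .$$

Define the *excess* of firm $i$ at this step by

$$\begin{aligned}
e_t^i&=\pi(y_i-\ell_i)+\Phi_t^i-\Psi_t^i=A^i(y)-A^i(y^*)+Q_i,\\
Q_i&=\pi(y_i-\ell_i)-g(y)y_i+p\,\ell_i+\mu h_i .
\end{aligned}\tag{6}$$

Condition on the play before step $t$ and on $\xi_t$. Telescoping shows that the expected payment in steps $t,\dots,T$ is $\Psi_t^i$ plus the expected sum of the remaining excesses. In particular,

$$J_i=J_i^*+\mathbb E\sum\nolimits_te_t^i .\tag{7}$$

This holds for any nonanticipating feasible levels $y$ and integrable holdings $y_i$, whether or not the holdings add up to $y$. In the game, admissibility makes capacity integrable, and $|b_i|\le C+D$.

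By (3), there are three regimes:

- If $M\le\ell$, then $y^*=\ell$, $p=g(\ell)$ and $\mu=0$.
- If $\ell<M\le h$, then $y^*=M$, $p=\pi$ and $\mu=0$. Also $g(M)\le\pi$, with equality if $M>0$.
- If $M>h$, then $y^*=h$, $p=\pi$ and $\mu=g(h)-\pi$.

In each regime $g(y^*)\le p+\mu$.

Treat a coalition $S$ as one firm, and take any policy it could follow alone at finite expected cost. Its capacity is integrable because building prices are at least $\underline\pi$. Apply (7) with $y$ following the threshold policy of $\mathcal N$, and with the coalition's own stock and capacity as its holdings. The excess is

$$Q_S=(\pi-p)(y_S-\ell_S)+\mu(h_S-y_S)+(p+\mu-g(y^*))\,y_S .$$

All three terms are nonnegative by (1). Hence $V^*(S)\ge\sum_{i\in S}J_i^*$. If $S=\mathcal N$ follows the threshold policy, all three terms vanish in each regime. This proves Proposition 3. ∎

The same argument can be started at any step and state. So when holdings add up to the state, $\sum_i\Psi_t^i$ is the optimal expected cost from step $t$ on, and $\sum_i\Phi_t^i$ is the optimal expected cost after step $t$. Every outcome of Mechanism 1 therefore satisfies

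$$\sum\nolimits_ie_t^i\ge0 .\tag{8}$$

### C. Proof of Theorem 6

We show that a firm $i$ that bids $M$ has $e_t^i\le0$, whatever the other bids are. Since $m\ge M$, we have $y\ge y^*$. Lemma 2 gives $A^i(y)\le A^i(y^*)$. By (6), it remains to prove $Q_i\le0$.

*Case 1: $m\le\ell$.* Then $M\le\ell$, so $p=g(\ell)$ and $\mu=0$. Also $y=\ell$ and $y_i=\ell_i$. Hence $Q_i=0$.

*Case 2: $m>\ell$ and firm $i$ loses.* A bid above $h$ always wins, so $M\le h$ and $\mu=0$. Since $y\ge M$ and $y\ge\ell$, we have $g(y)\le p\le\pi$.

- If $\ell_i\ge0$, then $y_i=0$ and $Q_i=(p-\pi)\ell_i\le0$.
- If $\ell_i<0$, then $y_i=\ell_i$ and $Q_i=(p-g(y))\ell_i\le0$.

*Case 3: firm $i$ wins and $\ell<M\le h$.* Then $y=M$, $p=\pi$ and $\mu=0$, so $Q_i=(\pi-g(M))y_i$. If $M>0$, this vanishes by (3). If $M=0$, every bid is zero and every firm receives zero, so it vanishes again.

*Case 4: $M>h$.* Then firm $i$ wins, $y=h$, $p=\pi$ and $g(y)=\pi+\mu$. Since $y_i\ge h_i$, we get $Q_i=\mu(h_i-y_i)\le0$.

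Part (a) now follows from (7). The inequality holds for every realization of the bids, so it is unaffected by the order of bidding or by coordination among the other firms.

If all firms bid thresholds, then all excesses are nonpositive, and (8) forces them to be zero. If a coalition $S$ deviates, the excesses outside $S$ remain nonpositive. Then (8) gives $\sum_{i\in S}e_t^i\ge0$ at every step. The conditional form of (7) proves (b).

In an N.E. or a coarse correlated equilibrium, no firm gains by committing to threshold bidding. So $J_i\le J_i^*$ for all $i$. The mechanism is feasible and budget balanced, so $\sum_iJ_i\ge V^*(\mathcal N)=\sum_iJ_i^*$. All these inequalities must be equalities. Proposition 3 completes (c). ∎

### D. Proof of Theorem 7

Absent firms have zero holdings before and after each step. So Appendix C still shows that a present firm bidding $M$ has $e_t^i\le0$. An absent firm has $e_t^i=A^i(y)-A^i(y^*)$, which is nonpositive whenever $y\ge y^*$.

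*Existence.* If all present firms bid thresholds, all excesses vanish by (8). If one firm deviates, another present firm still bids $M$, so $y\ge y^*$. All other firms then have nonpositive excess, and (8) makes the deviator's excess nonnegative.

*Equilibrium costs.* Fix a subgame perfect equilibrium. We prove by backward induction that, after step $t$ and any history, each firm's expected remaining payment is $\Phi_t^i$. This is trivial for $t=T$.

Assume it for $t$, and fix a history up to and including $\xi_t$. The bids must form an equilibrium of the one-step game with costs $e_t^i$. Up to terms that do not depend on the bids, firm $i$ maximizes

$$(g(y)-\pi)\,y_i-A^i(y).$$

We claim that $y\ge y^*$ almost surely. Suppose instead that the essential infimum $a$ of $y$ is below $y^*$. Then $\max\{\ell,0\}\le a<y^*=\min\{M,h\}$, so $g(a)>\pi$. By continuity we can choose $a'\in(a,y^*)$ such that

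$$\Pr(y=a')=0\qquad\text{and}\qquad 2(g(a')-\pi)>g(a)-\pi .$$

Consider the deviation in which a present firm $i$ replaces its bid by $\max\{m_i,a'\}$.

On the event $y>a'$, the highest bid exceeds $a'$, and the outcome does not change. On the event $y<a'$, which has positive probability, all bids were below $a'$. Firm $i$ becomes the only winner and receives at least $a'$, while $A^i$ does not increase. It gains at least

$$(g(a')-\pi)a'-(g(y)-\pi)y_i .$$

Add these gains over the separate deviations of all present firms. There are at least two such firms, and their holdings add up to $y\in[a,a')$. On this event the sum is therefore at least

$$\big[2(g(a')-\pi)-(g(a)-\pi)\big]\,a'>0 .$$

So some firm has a profitable deviation, a contradiction. This proves the claim.

It follows that absent firms have $e_t^i\le0$. Present firms have $\mathbb Ee_t^i\le0$, because they could bid $M$. By (8), all expected excesses are zero. Each firm's expected remaining payment is thus $\Psi_t^i$, and averaging over $\xi_t$ gives $\Phi_{t-1}^i$. ∎

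### E. Assumption 6 Relaxation

If demand has atoms, $g_t$ may jump across $\pi_t$. We close these jumps by letting a bid also specify how an exact stock-out is treated.

Let $\mathbb L=\{0\}\cup((0,\infty)\times[0,1])$, ordered lexicographically with $0$ as its least element. The first coordinate is a physical amount and the second is a tag. Stock, capacity and finite bids now lie in $\mathbb L$. A positive initial capacity has tag $1$. Comparisons, minima and maxima of levels use this order. Holdings, payments and other arithmetic use physical amounts.

At each serving step, the aggregator publicly draws an independent uniform variable $U\in[0,1]$, which we append to the signal. For a stock $z=(x,\theta)$, define the floor as

$$\ell=\begin{cases}(x-X_t^c,\ \theta),&x>X_t^c,\\ 0,&x=X_t^c\text{ and }U\le\theta,\\ \bot,&\text{otherwise.}\end{cases}$$

Here $\bot$ lies below $0$, and $g_t(\bot)=\infty$. For $z=0$, let $\ell=0$ if $X_t^c=0$, and $\ell=\bot$ otherwise. The physical amount of the floor is always the physical stock minus $X_t^c$.

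The floor is nondecreasing in $z$ and at most $z$. It equals $\bot$ only if demand is at least the physical stock. So the monotonicity statements and bounds of Appendix A are unchanged.

Give $\mathbb L$ the order topology. Every nonempty subset has an infimum, and every interval between distinct points is uncountable. Every point is a limit of a sequence from above, and every nonzero point is a limit of a sequence from below.

If $w_t$ is continuous, then $z\mapsto p_t(\ell)$ is continuous at $0$. It is also continuous at $(x,\theta)$ unless $X_t^c=x$ and $U=\theta$. This is clear when $X_t^c\ne x$. When $X_t^c=x$, there are two cases:

- If $U>\theta$, the floor is $\bot$ in a neighborhood of $(x,\theta)$.
- If $U<\theta$, the floor is $0$ at $(x,\theta)$ and tends to $0$ along every sequence converging to that point.

The exceptional event has probability zero. Bounded convergence therefore gives continuity in (2), and hence (3). The thresholds are measurable, since their two coordinates can be found in turn as infima over rationals.

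Appendices B and C use only (3), monotonicity, comparisons of levels and identities between physical amounts. Appendix D also needs an essential infimum $a$, and a nearby level $a'>a$ that is not an atom and has a positive physical amount. The properties of $\mathbb L$ listed above provide both. Thus Proposition 3 and Theorems 6 and 7 hold without Assumption 6. ∎

### F. Proof of Proposition 4

Let $f_k$ be the density of $Y_k^c$, and let $V=I_1+I_2$, which depends only on $C$. Then

$$V'(C)=\pi_s-\sum\nolimits_k\omega_k\Pr(Y_k^c>C),\qquad V''=\sum\nolimits_k\omega_kf_k .$$

Put $\rho_k=\omega_kf_k/V''$ and $\gamma_i=\sum_k\rho_kG_k^i$. We have $\gamma_i\ge0$ and $\gamma_1(C)+\gamma_2(C)=C$. As in [1], differentiating (4) gives

$$\partial I_i/\partial C_i=V'(C)+V''(C)\,(C_i-\gamma_i(C)).\tag{9}$$

Take independent gamma demands of unit scale. Firm 1 has shape $1$ at the peak and $19$ at the partial peak. Firm 2 has shapes $19$ and $1$. Then

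$$G_1^1(x)=x/20,\qquad G_1^2(x)=19x/20,\qquad G_2^1(x)=G_2^2(x)=x/2,$$

so alignment holds. The ratio $\rho_2/\rho_1$ is a positive constant times $C^{20}$. Let $C^*$ be the point where it equals one, and choose $\pi_s$ so that $V'(C^*)=0$. Then $0<\pi_s<\omega_1+\omega_2$ and $\rho_2'(C^*)=5/C^*$. Since $\gamma_1(C)=C(1+9\rho_2(C))/20$,

$$\gamma_1'(C^*)=\tfrac{11}{40}+\tfrac94>2 .$$

To make the densities positive at zero, replace $x^{18}e^{-x}$ by $(x+\varepsilon)^{18}e^{-x}$ and normalize. The densities remain log-concave. Efron's theorem [16] states that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing in that sum. So alignment persists.

The functions $f_k$ and $f_kG_k^i$ are $e^{-C}$ times polynomials whose coefficients are continuous in $\varepsilon$. Keep $C^*$ fixed and reset $\pi_s$ so that $V'(C^*)=0$. Then $\gamma_1'(C^*)>2$ for small $\varepsilon$.

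At a pure N.E., (9) is nonnegative for both firms, and zero for any firm with $C_i>0$. This excludes $C=0$, where it equals $V'(0)<0$. Adding the two conditions gives $V'(C)\ge0$. If $V'(C)>0$, every investing firm has $C_i<\gamma_i(C)$, which contradicts $\gamma_1+\gamma_2=C$. So $C=C^*$. Then (9) gives $C_i\ge\gamma_i(C^*)>0$, and equality must hold for both firms. At this profile,

$$\partial^2I_1/\partial C_1^2=V''(C^*)\,(2-\gamma_1'(C^*))<0 .$$

Firm 1 is at a strict local maximum of its cost, so no pure N.E. exists. ∎

### G. Proof of Theorem 5

Write $[u,v]$ for the law that gives probability $1-\alpha$ to the demand vector $u$ and probability $\alpha$ to $v$. Every $a$ with $u^c<a<v^c$ is critical for it, and $V^*(\mathcal N)=\pi_sv^c$.

*The guarantees are competitive.* Fix $a>0$ and let $\mathbf a=(a,\dots,a)$. If $a$ is critical for $F$, then (5) gives $\sum_i\mathbb E_FP_i(\mathbf a,X)\ge V^*(\mathcal N)=\sum_i\phi_i$. Hence $\mathbb E_FP_i(\mathbf a,X)=\phi_i$ for every $i$. Define

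$$d_i(x)=P_i(\mathbf a,x)-\pi x^i\mathbf 1\{x^c>a\}.$$

Take $F=[u,v]$ with $u^c<a<v^c$ and $u\le v$ componentwise. Firm $i$ could cover all of its demand with capacity $v^i$, so $\phi_i\le\pi_sv^i$. These bounds add up to $V^*(\mathcal N)$, so they are equalities. Therefore

$$(1-\alpha)d_i(u)+\alpha d_i(v)=0 .$$

Taking $u=0$ shows that $d_i$ is constant on $\{x^c>a\}$. Every $u$ with $u^c<a$ lies below some $v$ with $v^c>a$, so $d_i$ is also constant on $\{x^c<a\}$. Thus $\mathbb E_Fd_i=0$ whenever $a$ is critical for $F$. This is the first assertion.

*The highest bid is built.* Fix $\mathbf m$, and put $\bar m=\max_im_i$, $C=C(\mathbf m)$ and $c_i=P_i(\mathbf m,0)/\pi_s\ge0$. By (5), $\sum_ic_i=C$. Firm $i$'s guarantee under $[0,x]$ gives

$$P_i(\mathbf m,x)\le\pi_sc_i+\pi(x^i-c_i)\qquad\text{if }x^c>m_i.\tag{10}$$

For $x^c>\bar m$, adding (10) over all firms yields $(x^c-C)^+\le x^c-C$. So $C\le\bar m$, and (10) is an equality for all such demand vectors. Fix one of them, $v$. The guarantee under $[x,v]$ now gives

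$$P_i(\mathbf m,x)\le\pi_sc_i\qquad\text{if }x^c<m_i.\tag{11}$$

Finally, let all demand belong to one highest bidder, with $x^c$ below $\bar m$ and above every lower bid. Add (10) for the lower bidders and (11) for the highest bidders. By (5),

$$(x^c-C)^+\le-\sum_{i:\,m_i<\bar m}c_i .$$

Hence $c_i=0$ for every lower bidder, and $C\ge x^c$. Letting $x^c$ increase to $\bar m$ gives $C=\bar m$. ∎
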